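# The Norm of a Dot Binary Tree Kernel Matrix Is Visible at Its Nodes, up to $\sqrt{\log(\dim)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The dot binary tree kernel of Cohen and Osborne turns a $z$-dimensional kernel into an infinite-dimensional one by placing a copy of it at every node of a tree. Each node still has only $z$ features. Can the kernel matrix have a large eigenvalue that no node's features detect? We compare its spectral norm with the largest Rayleigh quotient that a subtree attains on the features of its root. The matrix-weighted Carleson embedding theorem bounds the ratio by $4z^2$, and treating features separately gives $4z$. We show that the worst ratio, over all weights, feature maps, and datasets, is $\Theta(\sqrt{\log z})$. If we instead fix the number of data points $n$ and leave $z$ free, it is $\Theta((\log\log n)^2)$. As an application, one pass over the tree finds a lossy pruning that removes at least as much as any pruning with a given spectral error, while exceeding that error by at most the smaller of these factors.

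**Keywords:** Gaussian processes, kernel methods, tree matrices, spectral norm, Carleson embedding

## 1 Introduction

The largest eigenvalue of a kernel matrix is the largest variance that a Gaussian process (GP) assigns to a unit-norm combination of function values. When a kernel is a sum of components, the largest eigenvalue of a component tells us whether it is negligible beside the observation noise.

Cohen and Osborne (n.d.) multiply a $z$-dimensional kernel by the binary tree kernel of Cohen et al. (2022), and obtain a kernel matrix with one component for each node of a tree. To compute Frobenius inner products, they pass $z\times z$ matrices from the leaves to the root. These small matrices determine the Frobenius norm exactly. We ask how well they determine the spectral norm.

There is a natural guess. At each node, take the part of the kernel matrix that comes from the node's subtree, and maximize its Rayleigh quotient over the span of the node's $z$ features. Let $\tau$ be the largest value found at any node. This is a lower bound on the spectral norm $\Lambda$. It might be a poor one, since an eigenvector can combine different features from many nodes.

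We prove that

$$\tau\;\le\;\Lambda\;\le\;\tau\cdot\min\Big\{96\sqrt{\ln(48z)},\;\;48\big(1+\log_2\log_2 (2n)\big)^2\Big\}, \tag{1}$$

with no assumptions on the depth, balance, weights, or features. We also prove that each of the two terms has the best possible order of growth in its own parameter. So the guess can be wrong by an arbitrarily large factor, but to be wrong by a factor of $r$, it takes $\exp(\Omega(r^2))$ features.

## 2 Preliminaries

Take data $x_1,\dots,x_n\in\{0,1\}^q$, features $f_i=f(x_i)\in\mathbb R^z$, and weights $w_1,\dots,w_q\ge0$. The dot binary tree kernel matrix is

$$K_{ij}=f_i^\top f_j\sum_{r=1}^q w_r\,[\![x_i^{\le r}=x_j^{\le r}]\!],$$

where $x^{\le r}$ is the prefix of length $r$, and the bracket is an indicator.

Call each prefix of a data point a *node*, and give a node $a$ of length $r$ the weight $w_a=w_r$. The root has weight zero. We write $i\in a$ if row $i$ belongs to $a$, and $b\le a$ if $b$ is $a$ or one of its descendants. Let $V_a\in\mathbb R^{n\times z}$ have $i$th row $f_i^\top$ for $i\in a$, and zeros elsewhere. Then

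$$K=\sum_a w_aV_aV_a^\top. \tag{2}$$

Our upper bounds hold for every matrix of this form, on any finite rooted tree with rows assigned to its leaves, and with arbitrary node weights $w_a\ge 0$. Our lower bounds use dot binary tree kernels exactly as defined above.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order. We set $\Lambda=\|K\|$ and assume $\Lambda>0$.

## 3 What can a node see?

Let $S_a=\sum_{b\le a}w_bV_bV_b^\top$ be the matrix of the subtree at $a$, and let

$$C_a=V_a^\top V_a,\qquad M_a=V_a^\top S_aV_a=\sum_{b\le a}w_bC_b^2 .$$

In the notation of Cohen and Osborne's Theorem 8, $C_a=C_{a,a}$ and $M_a=C_{a,a}A_aC_{a,a}+E_a$.

**Definition 1 (Local Norm)** *For a node $a$, $\tau_a$ is the least nonnegative number such that $M_b\preceq\tau_aC_b$ for all $b\le a$. The local norm of $K$ is $\tau=\tau_{\mathrm{root}}$.*

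Away from the leaves, $C_a$ is the sum of its children's $C$ matrices, and $M_a$ is $w_aC_a^2$ plus the sum of its children's $M$ matrices. Merging a node with its only child, and adding their weights, leaves $\tau$ unchanged. So on Cohen and Osborne's tree, which has fewer than $2n$ nodes, we can decide whether $\tau_a\le\eta$ for every node at once in $O(nz^3)$ time. These conditions are linear matrix inequalities in $w$.

**Proposition 2 (Local Lower Bound)** $\tau_a\le\|S_a\|$.

**Proof** For $b\le a$, we have $S_b\preceq S_a\preceq\|S_a\|I$, so $M_b\preceq\|S_a\|C_b$. ■

## 4 Related Work

When $z=1$, the reverse inequality $\Lambda\le4\tau$ is the martingale Carleson embedding theorem. It can also be read as a Hardy inequality on a tree (Arcozzi et al., 2002). Our $K$ is a sum of $z$ single-feature matrices, and each has local norm at most $\tau$, because $(C_{jj})^2\le(C^2)_{jj}$. This gives $\Lambda\le4z\tau$.

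Culiuc and Treil (2019) study, in the language of matrix-valued measures, the more general sums $\sum_aV_aA_aV_a^\top$ with $A_a\succeq0$. They bound the corresponding ratio by $4e^2z^2$, which Kraus et al. (2021) improve to $4z^2$. For the identity matrix weight, Nazarov et al. (2002) show that the worst ratio has order $\log^2z$. Petermichl et al. (2018) ask for its order of growth when both the weight and the $A_a$ are general matrices.

The dot binary tree kernel singles out a different case, where the matrix weight is arbitrary but $A_a=w_aI$. We know of no earlier study of the dimensional growth in this case. Our answer is smaller than $\log^2 z$, so no argument valid for general $A_a$ could give it.

Several of our tools are classical. The conclusion of Lemma 4 is a matrix form of Muckenhoupt's (1972) condition for Hardy's inequality. Lemma 5 uses a one-sided version of Calderón's (1964) reproducing formula. Equation 5 is the usual first step in proving scalar testing theorems. Section 6 combines heavy paths (Sleator and Tarjan, 1983) with the Rademacher–Menshov chaining argument. The second example in Section 7 is built on the triangular part of the Hilbert matrix (see Kwapień and Pełczyński, 1970).

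## 5 Dependence on the Dimension

We prove a little more than we promised, replacing $z$ with an effective dimension. Let $\bar K$ be the matrix in Equation 2 with each $f_i$ replaced by the scalar $|f_i|$, and let $\rho=\|\bar K\|/\Lambda$.

**Theorem 3 (Dimension Bound)** *We have $1\le\rho\le z$, and $\Lambda\le96\,\tau\sqrt{\ln(48\rho)}$.*

The idea is to view the descent from the root to a data point as a trajectory in $\mathbb R^z$, timed so that its speed is at most one. Only $O(\log\rho)$ time scales of that trajectory matter. We use Definition 1 twice at each scale, so we pay the logarithm when comparing $\Lambda^2$ with $\tau^2$. We begin with two lemmas.

**Lemma 4 (Decay)** *Let $\gamma(v)$, for $v\ge0$, be positive semidefinite matrices that are nonincreasing in $v$ and eventually zero. If $\int_v^\infty\gamma(s)^2\,ds\preceq\tau\gamma(v)$ for all $v\ge 0$, then $\|\gamma(v)\|\le4\tau/v$ for all $v>0$.*

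**Proof** Let $m=\sup_v v\|\gamma(v)\|$, which is finite. Fix $v>0$ and a top unit eigenvector $e$ of $\gamma(v)$. For $s\le v$, we have $e^\top\gamma(s)^2e\ge(e^\top\gamma(s)e)^2\ge\|\gamma(v)\|^2$. Integrating over $[v/2,v]$,

$$\tfrac v2\|\gamma(v)\|^2\le\tau\|\gamma(v/2)\|\le2\tau m/v .$$

So $m^2\le4\tau m$. ■

The next lemma recovers the position of a trajectory from second differences in its past. A difference at scale $\delta$ is only used once it is at least $\delta$ old, which will give Lemma 4 time to act. Let

$$\Delta_\delta U(u)=U(u)-2U(u-\delta)+U(u-2\delta).$$

**Lemma 5 (Delayed Reconstruction)** *Let $U:\mathbb R\to\mathbb R^z$ be 1-Lipschitz and zero on $(-\infty,0]$. For any $t>0$, $\varepsilon\in(0,1)$, and $\Gamma\in\mathbb R^{z\times z}$,*

$$|\Gamma U(t)|^2\le72\ln(1/\varepsilon)\int_0^t\!\!\int_0^{t-u}|\Gamma\Delta_\delta U(u)|^2\,\frac{d\delta}{\delta^2}\,du+288\,\varepsilon^2t^2\|\Gamma\|^2, \tag{3}$$

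$$\int_0^t\!\!\int_0^\infty|\Delta_\delta U(u)|^2\,\frac{d\delta}{\delta^3}\,du\le4\int_0^t|U'(u)|^2\,du. \tag{4}$$

**Proof** For $r,r'>0$, Frullani's integral gives

$$\int_0^\infty\big[U(t-r\delta)-U(t-r'\delta)\big]\frac{d\delta}\delta=U(t)\ln(r'/r).$$

Apply this to the pairs $(r,r+1)$ and $(r+1,r+2)$, subtract, and integrate over $r\in[1,2]$:

$$\int_0^\infty\!\!\int_1^2\Delta_\delta U(t-r\delta)\,dr\,\frac{d\delta}\delta=c\,U(t),\qquad c=\int_1^2\ln\frac{(r+1)^2}{r(r+2)}\,dr=\ln\frac{3^9}{2^{14}}>\frac16 .$$

The integrand vanishes for $\delta\ge t$, and $|\Delta_\delta U|\le2\delta$. So the integral converges absolutely, and the part with $\delta<\varepsilon t$ has norm at most $2\varepsilon t$. Call the remaining part $W$. By Cauchy–Schwarz and the substitution $u=t-r\delta$,

$$|\Gamma W|^2\le\ln(1/\varepsilon)\int_{\varepsilon t}^t\int_1^2|\Gamma\Delta_\delta U(t-r\delta)|^2\,dr\,\frac{d\delta}{\delta}\le\ln(1/\varepsilon)\int_0^t\!\!\int_0^{t-\delta}|\Gamma\Delta_\delta U(u)|^2\,du\,\frac{d\delta}{\delta^2}.$$

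Since $|\Gamma U(t)|^2\le72\big(|\Gamma W|^2+4\varepsilon^2t^2\|\Gamma\|^2\big)$, Equation 3 follows.

For Equation 4, make $U$ constant after time $t$, which changes neither side. The function $\Delta_\delta U$ is obtained from $U'$ by a Fourier multiplier of modulus $|1-e^{-i\delta\xi}|^2/|\xi|$. For $\xi\neq0$,

$$\int_0^\infty\frac{|1-e^{-i\delta\xi}|^4}{\xi^2}\,\frac{d\delta}{\delta^3}\le\int_0^\infty\frac{\min(s,2)^4}{s^3}\,ds=4,$$

so Plancherel's theorem finishes the proof. ■

**Proof [Proof of Theorem 3]** Since $|K_{ij}|\le\bar K_{ij}$, we have $\rho\ge1$. Let $K_0$ be the matrix in Equation 2 with every $f_i$ replaced by the scalar 1. Let $D_j$ be the diagonal matrix holding the $j$th feature, and let $D=\mathrm{diag}(|f_i|)$. Then $K=\sum_jD_jK_0D_j$, $\bar K=DK_0D$, and $D^2=\sum_jD_j^2$. Thus

$$\|\bar K\|=\|K_0^{1/2}D^2K_0^{1/2}\|\le\sum_j\|K_0^{1/2}D_j^2K_0^{1/2}\|=\sum_j\|D_jK_0D_j\|\le z\Lambda .$$

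*Timing the descent.* Delete the rows with $f_i=0$, and any nodes without rows. This leaves $\Lambda$, $\tau$, and $\rho$ unchanged. Let $y$ be a unit vector with no zero entries, and put $\nu_i=|f_i||y_i|>0$ and $\nu(a)=\sum_{i\in a}\nu_i$. Give node $a$ the time interval

$$J_a=[s_a,\;s_a+w_a\nu(a)),$$

where $s_a$ is the sum of $w_b\nu(b)$ over its strict ancestors $b$. The intervals of the nodes containing row $i$ partition $[0,\zeta_i)$, where $\zeta_i=\sum_{a\ni i}w_a\nu(a)$. For $i\in a$ and $t\in J_a$, define

$$\beta_i(t)=\frac{V_a^\top y}{\nu(a)},\qquad\Gamma_i(t)=\frac{C_a}{\nu(a)},$$

and let both be zero outside $[0,\zeta_i)$. Let $U_i(t)=\int_0^t\beta_i$. By the triangle inequality, $|\beta_i|\le1$, so Lemma 5 applies to $U_i$. All rows of $a$ share the same trajectory until the end of $J_a$.

Directly from these definitions,

$$\sum_i\nu_i\int|\beta_i|^2\,dt=\sum_aw_a|V_a^\top y|^2=y^\top Ky\le\Lambda,\qquad (Ky)_i=f_i^\top U_i(\zeta_i).$$

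Differentiating $(f_i^\top U_i)^2$ and grouping the rows by node,

$$|Ky|^2=2\sum_a\int_{J_a}\sum_{i\in a}\beta_i^\top f_if_i^\top U_i\,dt=2\sum_i\nu_i\int\beta_i^\top\Gamma_iU_i\,dt .$$

So by Cauchy–Schwarz,

$$|Ky|^4\le4\Lambda Q,\qquad\text{where }Q=\sum_i\nu_i\int|\Gamma_i(t)U_i(t)|^2\,dt. \tag{5}$$

*Using the local norm twice.* Fix a node $a$ and a time $t\ge s_a$. The nodes $b\le a$ with $t\in J_b$ partition the rows $i\in a$ with $\zeta_i>t$. For each such $b$,

$$\sum_{i\in b}\nu_i\int_t^\infty\Gamma_i^2\;\preceq\;\sum_{i\in b}\nu_i\int_{s_b}^\infty\Gamma_i^2=M_b\preceq\tau C_b .$$

Summing over them,

$$\sum_{i\in a}\nu_i\int_t^\infty\Gamma_i^2\;\preceq\;\tau\sum_{i\in a}\nu_i\Gamma_i(t)=\tau\sum_{i\in a:\ \zeta_i>t}f_if_i^\top. \tag{6}$$

For $u\in J_a$, let $\gamma(v)=\nu(a)^{-1}\sum_{i\in a}\nu_i\Gamma_i(u+v)$. The equality in Equation 6 shows that $\gamma$ is nonincreasing and eventually zero. For symmetric matrices, the square of an average is at most the average of the squares, so the inequality in Equation 6 gives the hypothesis of Lemma 4. Therefore $\|\gamma(\delta)\|\le4\tau/\delta$. Using Equation 6 again,

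$$\sum_{i\in a}\nu_i\int_{u+\delta}^\infty\Gamma_i^2\;\preceq\;\tau\nu(a)\gamma(\delta)\;\preceq\;\frac{4\tau^2}\delta\,\nu(a)I\qquad\text{for }u\in J_a,\ \delta>0. \tag{7}$$

*Summing over scales.* By Equation 3 and a change in the order of integration, $Q\le72\ln(1/\varepsilon)Q_1+288\varepsilon^2Q_2$, where

$$Q_1=\sum_a\int_{J_a}\int_0^\infty\sum_{i\in a}\nu_i\int_{u+\delta}^\infty|\Gamma_i(t)\Delta_\delta U_i(u)|^2\,dt\,\frac{d\delta}{\delta^2}\,du,\qquad Q_2=\sum_i\nu_i\int_0^\infty t^2\,\mathrm{Tr}\big(\Gamma_i(t)^2\big)\,dt .$$

For $u\in J_a$, the vector $\Delta_\delta U_i(u)$ is the same for all $i\in a$. So we may apply Equation 7, and then Equation 4:

$$Q_1\le4\tau^2\sum_i\nu_i\int_0^{\zeta_i}\!\!\int_0^\infty|\Delta_\delta U_i(u)|^2\,\frac{d\delta}{\delta^3}\,du\le16\tau^2\sum_i\nu_i\int|\beta_i|^2\,dt\le16\tau^2\Lambda .$$

For $Q_2$, write $t^2=\int_0^t2s\,ds$, and take the trace of Equation 6 at the root:

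$$Q_2\le\tau\int_0^\infty2s\sum_{i:\ \zeta_i>s}|f_i|^2\,ds=\tau\sum_i(|f_i|\zeta_i)^2\le\tau\rho^2\Lambda^2 .$$

The last step holds because $|f_i|\zeta_i=\sum_j\bar K_{ij}|y_j|$.

Substitute both bounds into Equation 5, let $y$ approach a top eigenvector of $K$, and divide by $\Lambda^2$:

$$\Lambda^2\le4608\,\tau^2\ln(1/\varepsilon)+1152\,\varepsilon^2\rho^2\tau\Lambda .$$

Take $\varepsilon=1/(48\rho)$. Since $\tau\le\Lambda$, the last term is at most $\Lambda^2/2$, so $\Lambda^2\le96^2\tau^2\ln(48\rho)$. ■

## 6 Dependence on the Number of Data Points

Now we let $z$ be arbitrary. The tree may be as deep as $n$, but we will see that a single path costs only a constant factor, whatever its length.

**Theorem 6 (Size Bound)** $\Lambda\le48\,\tau\,\big(1+\log_2\log_2(2n)\big)^2$.

**Proof** First, we show that the nodes on any one downward path contribute a matrix of norm at most $47\tau$. Lay intervals of length $w_a$ end to end from 0, one for each node on the path. Let $\gamma(v)=C_a$ on the interval of $a$, and let $\gamma$ be zero after the last interval. Definition 1 gives the hypothesis of Lemma 4, so $\|\gamma(v)\|\le4\tau/v$.

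Let $\zeta_i$ now be the total weight of the path nodes containing row $i$. Then $\gamma(v)=\sum_{i:\zeta_i>v}f_if_i^\top$, and the quadratic form of the path is $\int_0^\infty|\sum_{i:\zeta_i>v}f_iy_i|^2\,dv$. For $k\in\mathbb Z$, let $y^{(k)}$ be the restriction of $y$ to the rows with $\zeta_i\in(2^k,2^{k+1}]$. The sum of $f_iy_i$ over any subset of those rows has norm at most $\|\gamma(2^k)\|^{1/2}|y^{(k)}|$. Splitting the integral into the ranges $[2^j,2^{j+1})$ and applying Young's convolution inequality, it is at most

$$4\tau\sum_j\Big(\sum_{k\ge j}2^{(j-k)/2}|y^{(k)}|\Big)^2\le4(2+\sqrt2)^2\tau|y|^2\le47\tau|y|^2 .$$

Next, delete any nodes without rows, and join each non-leaf node to one child with the most rows. This divides the tree into paths that end at leaves. The root's path has level 1, and a path hanging from one of level $\ell$ has level $\ell+1$. An unjoined child has at most half of its parent's rows, so the number of levels is $h\le\log_2(2n)$. Write $K=\sum_{\ell=1}^hK_\ell$, where $K_\ell$ collects the nodes of level $\ell$. Paths of equal level have disjoint rows, so $\|K_\ell\|\le47\tau$.

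Consider the top nodes of the paths of level $\ell+1$, together with the leaves of level at most $\ell$. These nodes partition the rows. Let $H_\ell$ be the span of the columns of their $V$ matrices. The partitions become finer as $\ell$ grows, so $H_1\subseteq\dots\subseteq H_h$. Each node of level $\ell$ is a union of parts of the $\ell$th partition, so the range of $K_\ell$ lies in $H_\ell$. Also, $\sum_{j>\ell}K_j$ is the sum of $S_a$ over the top nodes $a$ of level $\ell+1$. So by Definition 1,

$$\sum_{j\ge\ell}g^\top K_jg\le47\tau|g|^2+\tau|g|^2\qquad\text{for }g\in H_\ell. \tag{8}$$

Finally, let $P_\ell$ be the orthogonal projection onto $H_\ell$, with $P_0=0$, and let $m=1+\lfloor\log_2h\rfloor$. For each dyadic interval of integers $(r,s]\subseteq(0,h]$, put $g_{rs}=(P_s-P_r)y\in H_s$. There are $m$ possible lengths, and intervals of the same length give orthogonal components of $y$, so $\sum|g_{rs}|^2\le m|y|^2$. By the binary expansion of $\ell$, the vector $P_\ell y$ is a sum of at most $m$ of the $g_{rs}$, all with $s\le\ell$. Cauchy–Schwarz and Equation 8 give

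$$y^\top Ky=\sum_\ell(P_\ell y)^\top K_\ell(P_\ell y)\le m\sum_{(r,s]}\sum_{\ell\ge s}g_{rs}^\top K_\ell\, g_{rs}\le48\tau m^2|y|^2. \qquad■$$

## 7 Hiding Features

**Theorem 7 (Sharpness)** *(i) For every $z\ge40$, some dot binary tree kernel matrix with features in $\mathbb R^z$ has $\Lambda/\tau\ge\frac1{38}\sqrt{\log_2(z/40)}$. (ii) There is an absolute constant $c>0$ such that, for all large $n$, some dot binary tree kernel matrix on $n$ points has $\Lambda/\tau\ge c(\log\log n)^2$.*

The obstacle to building examples is that every node uses every feature, with equal weight. We would like a feature to switch on partway down the tree. To arrange that, we point it in a different signed coordinate direction on different branches. From above the branching, it is then spread too thinly to matter. The following definition describes what we can simulate this way.

**Definition 8 (Schedule)** *A schedule consists of gains $g_1,\dots,g_T>0$, a finite set $\mathcal P$ of points with exit times $\mathrm{out}(p)\in[T]$, and a finite set $\mathcal D$ indexing profiles $\phi_d\in\mathbb R^{\mathcal P}$ with entry times $\mathrm{in}(d)\in[T]$. We require $\phi_d(p)=0$ unless $\mathrm{in}(d)\le\mathrm{out}(p)$. Let $\Pi_t$ zero the coordinates with $\mathrm{out}(p)<t$, and let*

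$$G_t=\sum_{s\ge t}g_s\sum_{d:\ \mathrm{in}(d)\le s}(\Pi_s\phi_d)(\Pi_s\phi_d)^\top,\qquad\mathcal V_t=\mathrm{span}\{\Pi_t\phi_d:\mathrm{in}(d)\le t\}.$$

*The local norm $\tau_0$ of the schedule is the least nonnegative number such that $v^\top G_tv\le\tau_0|v|^2$ for all $t$ and all $v\in\mathcal V_t$.*

**Lemma 9 (Hiding)** *Take a schedule and a positive integer $R\ge(\sum_tg_t)(\sum_d|\phi_d|^2)$. There is a dot binary tree kernel matrix with*

$$z=R|\mathcal D|,\qquad n\le|\mathcal P|\,R\,(2R)^{2|\mathcal D|},\qquad\Lambda\ge\|G_1\|,\qquad\tau\le\tau_0+2 .$$

**Proof** Replace each point by $N=R(2R)^{|\mathcal D|}$ copies, dividing the profile entries by $\sqrt N$. This is an isometric embedding, so it preserves $\|G_1\|$, $\tau_0$, and $|\phi_d|$. From now on, $p$ ranges over the copies.

Give each $d$ its own set of $R$ coordinates in $\mathbb R^z$. Let the random vectors $\xi_d$ be independent, each uniform over the $2R$ signed basis vectors of its own coordinates. A *history at time $t$* is a value of $(\xi_d:\mathrm{in}(d)\le t)$. All histories at time $t$ have the same probability, $\pi_t\ge(2R)^{-|\mathcal D|}$. We write $\mathbb E_t$ for expectation given the history at time $t$.

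Create one data point for each pair $(p,\omega)$, where $\omega$ is a history at time $\mathrm{out}(p)$. This gives the stated bound on $n$. Its feature vector is

$$f_{(p,\omega)}=\sqrt{\pi_{\mathrm{out}(p)}}\,\sum_d\phi_d(p)\,\xi_d ,$$

which involves only those $\xi_d$ that $\omega$ determines. Its string has $T+1$ blocks of a common length:

1. For $t\le\mathrm{out}(p)$, block $t$ is a 0, followed by a code for the $\xi_d$ with $\mathrm{in}(d)=t$.
2. Block $\mathrm{out}(p)+1$ is a 1, followed by a code for $p$.
3. Any later blocks are all zeros.

These strings are distinct, so $f$ is well defined. Put weight $g_t/\pi_t$ on the last bit of block $t$, for $t\le T$, and weight zero on all other bits.

A node of positive weight is then one of two kinds. A *history node* at time $t$ contains the data points with $\mathrm{out}(p)\ge t$ that extend a given history. Every other such node contains a single data point. Together, the latter contribute a diagonal matrix with entries at most

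$$\Big(\sum_tg_t/\pi_t\Big)\Big(\sum_d|\phi_d|^2\Big)\Big/N\le1. \tag{9}$$

Identify $y\in\mathbb R^n$ with the random vector $Y$ given by $Y(p)=y_{(p,\omega)}/\sqrt{\pi_{\mathrm{out}(p)}}$, so that $|y|^2=\mathbb E|Y|^2$. For a history node $a$ at time $s$, we have $V_a^\top y=\pi_s\sum_d\mathbb E_s[\xi_d\langle\Pi_s\phi_d,Y\rangle]$, evaluated at that history. Different $d$ use different coordinates, so the history nodes at time $s$ contribute

$$g_s\sum_d\mathbb E\,\big|\mathbb E_s[\xi_d\langle\Pi_s\phi_d,Y\rangle]\big|^2$$

to $y^\top Ky$.

If $\mathrm{in}(d)\le s$, call the term for $(s,d)$ *visible*. It equals $g_s\,\mathbb E\langle\Pi_s\phi_d,\mathbb E_sY\rangle^2$. Otherwise, call it *hidden*. In that case, the $R$ coordinates of $\sqrt R\,\xi_d$ are orthonormal random variables under $\mathbb E_s$. By Bessel's inequality, a hidden term is at most $g_s|\phi_d|^2|y|^2/R$. So the hidden terms sum to at most $|y|^2$.

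When $Y$ is deterministic, the visible terms sum to $Y^\top G_1Y$. This proves $\Lambda\ge\|G_1\|$.

Now let $a$ be a history node at time $t$, and let $y=V_ae$ for some $e\in\mathbb R^z$. Then $Y$ vanishes off the history of $a$. On that history,

$$Y=v+\sum_{d:\ \mathrm{in}(d)>t}c_d\phi_d,$$

where $v\in\mathcal V_t$ is fixed, and the $c_d=\langle e,\xi_d\rangle$ are independent with mean zero. For $s\ge t$, taking $\mathbb E_s$ removes exactly the terms with $\mathrm{in}(d)>s$. Cross terms have mean zero, and $\phi_d\in\mathcal V_{\mathrm{in}(d)}$, so the visible terms with $s\ge t$ sum to

$$\pi_t\Big(v^\top G_tv+\sum_{\mathrm{in}(d)>t}\mathbb E[c_d^2]\,\phi_d^\top G_{\mathrm{in}(d)}\phi_d\Big)\le\tau_0\pi_t\Big(|v|^2+\sum_{\mathrm{in}(d)>t}\mathbb E[c_d^2]\,|\phi_d|^2\Big)=\tau_0|y|^2 .$$

Adding the hidden terms and the diagonal matrix gives $M_a\preceq(\tau_0+2)C_a$. At the other nodes of positive weight, Equation 9 gives $M_a\preceq C_a$. At a node of weight zero, either $M_a=0$ because it is a leaf, or it inherits the inequality by summing over its children. ■

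**Proof [Proof of Theorem 7]** (i) We let many scales reinforce each other on a set of signal points. Then we attach ballast to each profile, so that a node cannot select the signal without selecting much more ballast.

Let $m=2^L$, $T=2m$, and $g_t=1$. The *signal points* are $m+1,\dots,2m$, and point $p$ exits at time $p$. Let $\mathcal D$ be the $2m-1$ dyadic intervals of signal points. For each $d$, add a *ballast point* that exits at time $\max d$, and let $e_d$ be its basis vector. With $\mu>0$ to be chosen, set

$$\mathrm{in}(d)=\min d-|d|,\qquad\phi_d=\frac{\mathbf 1_d}{|d|}+\sqrt{\frac\mu{|d|}}\;e_d .$$

Say $d$ is *live* at the $2|d|$ times from $\mathrm{in}(d)$ to $\max d$. Afterward, $\Pi_s\phi_d=0$. So $G_1=BB^\top$, where $B$ has a column $\Pi_s\phi_d$ for each $d$ and each time $s$ at which $d$ is live. Split $B$ into its signal rows $B_1$ and its ballast rows $B_2$. Then $B_2B_2^\top=2\mu I$.

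Let $\kappa=\|B_1\|^2$, which does not depend on $\mu$. For each $d$, at least $|d|$ columns of $B_1$ have entries summing to 1. Testing on the all-ones vector for a lower bound, and using the Frobenius norm for an upper bound,

$$L+1=\frac1m\sum_d|d|\;\le\;\kappa\;\le\;2|\mathcal D|\le4m .$$

Any $v\in\mathcal V_t$ can be written as $\sum_dc_d\sqrt{|d|}\,\Pi_t\phi_d$, summing over the intervals live at time $t$. Its ballast part $v_2$ has $|v_2|^2=\mu\sum c_d^2$. Its signal part $v_1$ is a restriction of $\sum c_d\mathbf 1_d/\sqrt{|d|}$.

Two of the unit vectors $\mathbf 1_d/\sqrt{|d|}$ have inner product $2^{-j/2}$ if the intervals are nested with length ratio $2^j$, and otherwise they are orthogonal. An interval lies in at most one interval of each greater length, and at most two intervals of each length are live at once. So the Gram matrix of the live vectors has row sums at most $1+3\sum_{j\ge1}2^{-j/2}<9$. Thus $|v_1|^2\le9|v_2|^2/\mu$, and

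$$v^\top G_tv\le|B^\top v|^2\le2\kappa|v_1|^2+4\mu|v_2|^2\le(18\kappa/\mu+4\mu)|v|^2 .$$

Choosing $\mu=2\sqrt\kappa$ gives $\tau_0\le17\sqrt\kappa$, while $\|G_1\|\ge\kappa$.

Since $\sum_d|\phi_d|^2\le2m(1+\mu)\le10m^2$, Lemma 9 applies with $R=20m^3$. It uses at most $40\cdot16^L$ features, and it gives

$$\frac\Lambda\tau\ge\frac\kappa{17\sqrt\kappa+2}\ge\frac{\sqrt{L+1}}{19}.$$

Take the largest $L\ge0$ with $40\cdot16^L\le z$, and pad the features with zeros. Then $L+1>\frac14\log_2(z/40)$, which proves (i).

(ii) With no limit on $z$, we can also switch features off, by letting the gains fall quickly. Let $T\ge2$, $\mathcal P=\mathcal D=[T]$, $\mathrm{out}(p)=T$, and $\mathrm{in}(d)=d$. Let $H_{pd}=1/(d-p)$ for $p\ne d$, and $H_{dd}=0$. Hilbert's inequality says $\|H\|\le\pi$. Let $\psi_d$ be column $d$ of $H$ with its entries below the diagonal set to zero, so $|\psi_d|^2<2$. With $\theta=1/(4T)$, set $g_t=\theta^t$ and $\phi_d=\theta^{-d/2}\psi_d$. Then

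$$G_t=\sum_{s\ge t}\psi_s\psi_s^\top+\sum_{s\ge t}\sum_{d<s}\theta^{s-d}\psi_d\psi_d^\top,$$

and the double sum has trace at most $2T\theta/(1-\theta)\le1$.

Any $v\in\mathcal V_t$ is supported on the first $t$ coordinates, so $\psi_s^\top v=(H^\top v)_s$ for $s\ge t$. Therefore $\tau_0\le\pi^2+1$. On the other hand, the entries of $\psi_d$ sum to at least $\ln d$. Testing on the all-ones vector,

$$\|G_1\|\ge\frac1T\sum_{d=1}^T\ln^2d\ge\frac12\ln^2(T/2).$$

Lemma 9 applies with $R=(4T)^{T+1}$. It gives $\Lambda/\tau\ge\ln^2(T/2)/26$ using $2^{O(T^2\log T)}$ data points. For large $n$, take $T=\lfloor(\log_2n)^{1/3}\rfloor$, and pad the dataset with points whose features are zero. ■

## 8 Pruning

Cohen and Osborne prune a subtree when it has at most $z$ rows, because then nothing is lost. Our bounds say when a subtree with many rows can be dropped at a small loss.

By a *lossy pruning*, we mean choosing a set $\mathcal A$ of nodes, none below another, and replacing $K$ by $K'=K-\sum_{a\in\mathcal A}S_a$. Each node of $\mathcal A$ then becomes a leaf of weight zero. Suppose $K$ covers both training and test points, and the noise variance is $\lambda>0$. Let $\Sigma$ and $\Sigma'$ be the predictive covariances under $K$ and $K'$, including noise. Let $\chi$ be the minimum in Equation 1.

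**Corollary 10 (Lossy Pruning)** *For $\eta>0$, let $\mathcal A$ consist of the highest nodes with $\tau_a\le\eta$. This pruning drops every subtree that is dropped by any lossy pruning with spectral error at most $\eta$. Moreover,*

$$\|K-K'\|\le\chi\eta,\qquad\Sigma'\preceq\Sigma\preceq(1+\chi\eta/\lambda)\,\Sigma' .$$

**Proof** The dropped subtrees have disjoint rows, so the error of any lossy pruning is the largest $\|S_a\|$ among them. If that is at most $\eta$, then Proposition 2 gives $\tau_a\le\eta$ for each dropped $a$, so $a$ lies at or below a node of $\mathcal A$. Conversely, applying Theorems 3 and 6 to the subtree at each $a\in\mathcal A$ gives $\|S_a\|\le\chi\eta$. It follows that

$$K'+\lambda I\preceq K+\lambda I\preceq(1+\chi\eta/\lambda)(K'+\lambda I).$$

The predictive covariances are Schur complements of $K'+\lambda I$ and $K+\lambda I$, and taking a Schur complement preserves the semidefinite order and positive scalar multiples. ■

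## 9 Conclusion

The $z\times z$ matrices at the nodes of a dot binary tree kernel matrix determine its spectral norm up to a worst-case factor of $\Theta(\sqrt{\log z})$ for $z$ features, and $\Theta((\log\log n)^2)$ for $n$ data points. We have not optimized the constants, and for small $z$, the elementary bound $4z$ is better than ours. We have shown that each bound is sharp when the other parameter is free. Whether their minimum is sharp when $z$ and $n$ are both constrained remains open.

## References

N. Arcozzi, R. Rochberg, and E. Sawyer. Carleson measures for analytic Besov spaces. *Revista Matemática Iberoamericana*, 18:443–510, 2002.

A. P. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Mathematica*, 24:113–190, 1964.

M. K. Cohen, S. Daulton, and M. A. Osborne. Log-linear-time Gaussian processes using binary tree kernels. In *Advances in Neural Information Processing Systems*, volume 35, pages 8118–8129, 2022.

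M. K. Cohen and M. A. Osborne. A linear-time, infinite-dimensional extension of any finite-dimensional kernel. Manuscript, n.d.

A. Culiuc and S. Treil. The Carleson embedding theorem with matrix weights. *International Mathematics Research Notices*, 2019(11):3301–3312, 2019.

D. Kraus, A. Moucha, and O. Roth. A sharp Bernstein-type inequality and application to the Carleson embedding theorem with matrix weights. arXiv:2110.10730, 2021.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34:43–68, 1970.

B. Muckenhoupt. Hardy's inequality with weights. *Studia Mathematica*, 44:31–38, 1972.

F. Nazarov, G. Pisier, S. Treil, and A. Volberg. Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. *Journal für die reine und angewandte Mathematik*, 542:147–171, 2002.

S. Petermichl, S. Pott, and M. C. Reguera. A matrix weighted bilinear Carleson lemma and maximal function. arXiv:1811.05838, 2018.

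D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.
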